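# ASEP from a step coincides with TASEP up to logarithmically many sites: a free fermion coupling of the whole profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the asymmetric simple exclusion process (ASEP) with jump rates $1$ and $q<1$ in the step, or droplet, geometry. We prove that its configuration at a given time $t$ can be coupled to that of the totally asymmetric process (TASEP) at time $(1-q)t$ so that the expected number of sites of $\mathbb Z$ where they differ is $O(\ln t)$ at fixed $q$. The two height profiles are ordered, and their difference at each site has a geometric tail, uniformly in $t$. This follows from an exact coupling of the stochastic six-vertex model with step data, along any down-right path, to a Schur process. It turns the known one-point identities between Kardar–Parisi–Zhang heights and free fermions into a coupling of entire profiles.

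---

The asymmetric simple exclusion process is the basic lattice model of the Kardar–Parisi–Zhang (KPZ) class. Particles on $\mathbb Z$ jump to the right at rate $1$ and to the left at rate $q\in[0,1)$, and jumps to occupied sites are suppressed. We write $\eta_m\in\{0,1\}$ for the occupation of site $m$, and always start from the step, in which the sites $m\le0$ are filled. The height profile is recorded by $J_m=\sum_{m'>m}\eta_{m'}$. At $q=0$ one has TASEP, which is determinantal. The limit $q\to1$ leads to the KPZ equation in droplet geometry [1].

The exact solution of that equation [1,2] has a free fermion interpretation [3]. If $\gamma$ is an independent Gumbel variable, then $h(0,t)+t/12+\gamma$ is distributed, up to scale, as the rightmost fermion at the edge of a harmonic trap at positive temperature. In terms of the Airy point process $(\mathfrak a_j)$, and in the units of [4], this reads [5,6]
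$$
\mathbb P\Big(h(0,t)+\frac t{12}+\gamma\le u\Big)=\mathbb E\prod_{j\ge1}\frac1{1+e^{t^{1/3}\mathfrak a_j-u}} .\tag{1}
$$
Le Doussal, Majumdar, Rosso and Schehr [4] extracted the short-time large deviations of the height from the Fredholm determinant in (1), and carried them over to the fermions. Lattice versions of (1) were found by Borodin [7] and by Borodin and Olshanski [8]. A bijective approach is due to Imamura, Mucciconi and Sasamoto [9].

These identities concern the law of the height at one point. For several points, the replica calculation of [10] needed a decoupling assumption, and the exact description in [11] uses Hall–Littlewood processes, which are not free fermionic. ASEP and TASEP are known to have the same multipoint limit on the height scale $t^{1/3}$ [12,13], and their one-point laws differ by a shift of order one [14]. Is the fermion identity an accident of one-point laws, or does the whole interface follow a free fermion line? If it does, how closely?

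In this Letter we show that it follows one almost step for step.

**Theorem 1.** *Let $0<q<1$ and $t\ge0$. The ASEP configuration $\eta$ at time $t$ and the TASEP configuration $\eta^0$ at time $(1-q)t$, both started from the step, can be coupled so that*
$$
\mathbb E\,\#\{m\in\mathbb Z:\eta_m\ne\eta^0_m\}\le\frac{C}{(1-q)^8}\,\ln(2+t),\tag{2}
$$
*and, for all $m\in\mathbb Z$ and all integers $k\ge0$,*
$$
J_m\ge J^0_m,\qquad \mathbb P\big(J_m-J_m^0\ge k\,\big|\,\eta^0\big)\le\frac{e\,q^k}{1-q}.\tag{3}
$$

Here and below, $C$ denotes an absolute constant that may change from line to line.

The bound (2) should be compared with the width $2(1-q)t$ of the rarefaction fan. Cut the fan into windows of equal length $o(t/\ln t)$. The total variation distances between the two processes in these windows add up to at most the right side of (2). So for fixed $q$, in all but a vanishing fraction of the windows, no test on the microscopic configuration can tell ASEP from TASEP as $t\to\infty$.

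Since (3) is conditional on $\eta^0$, it compares probabilities multiplicatively. For any sites $m_1,\dots,m_p$ and integers $n_1,\dots,n_p$,
$$
\Big(1-\frac{p\,e\,q^{k+1}}{1-q}\Big)\,\mathbb P(J^0_{m_i}\le n_i-k\ \ \forall i)\le\mathbb P(J_{m_i}\le n_i\ \ \forall i)\le\mathbb P(J^0_{m_i}\le n_i\ \ \forall i).\tag{4}
$$
This stays useful however small the probabilities are. It thus covers the multipoint large deviations towards small currents, which correspond to the right tail of the KPZ height. By (3), finite-dimensional limit theorems for TASEP on the scale $((1-q)t)^{1/3}$ also pass directly to ASEP. This remains true when $q\to1$, provided $(1-q)^4t\gg|\ln(1-q)|^3$.

We work with the stochastic six-vertex model [15], viewed as a circuit on $L=M+N$ sites of which the first $N$ are initially filled. A vertex with parameter $z$ updates two adjacent sites by
$$
10\to01\ \text{ with probability }\frac{1-z}{1-qz},\qquad 01\to10\ \text{ with probability }\frac{q(1-z)}{1-qz},\tag{5}
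$$
and otherwise does nothing. Fix positive numbers $a_1,\dots,a_M$ and $b_1,\dots,b_N$ with all $a_ib_j<1$, and a Young diagram $\Gamma$ in the $M\times N$ rectangle. For each cell $(i,j)\in\Gamma$, after $(i-1,j)$ and $(i,j-1)$, apply a vertex with $z=a_ib_j$ to the sites $N+i-j$ and $N+i-j+1$. The output $\eta$ is the six-vertex configuration along the down-right path that bounds $\Gamma$. We put $S_m=\eta_1+\dots+\eta_m$.

To define the fermions, start from the list $(b_N^{-1},\dots,b_1^{-1},a_1,\dots,a_M)$ and let each vertex exchange the entries at its two sites. The vertex $(i,j)$ then moves $a_i$ to the left of $b_j^{-1}$. Call the final list $(x_1,\dots,x_L)$, and let $\beta(m)$ count the entries of type $b^{-1}$ among its first $m$.

A *path* has steps $\nabla\ell(m)=\ell(m)-\ell(m-1)\in\{0,1\}$. Consider families of paths $\ell_1\ge\ell_2\ge\dots\ge\beta$ on $\{0,\dots,L\}$, going from $0$ to $N$, with all but finitely many equal to $\beta$. Give such a family the probability
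$$
\mathbb P(\ell)\propto\prod_j\prod_{m=1}^Lx_m^{\nabla\ell_j(m)-\nabla\beta(m)} .\tag{6}
$$
Up to transposition, the partitions $(\ell_j(m)-\beta(m))_{j}$ form a Schur process [16]. The points $\ell_j(m)-j+1$ are therefore free fermions. Their distances to the top one are
$$
g_j(m)=\ell_1(m)-\ell_j(m)+j-1 .
$$

**Theorem 2.** *Let $0<q<1$, and let $a_i$, $b_j$, $\Gamma$ be as above.*

*(a) One can couple $\eta$ and $\ell$ so that, for every $m$, the difference $\delta_m=\ell_1(m)-S_m$ is nonnegative and*
$$
\mathbb E\bigg[\prod_{j\ge1}\frac1{1+\zeta q^{\delta_m+j-1}}\,\bigg|\,\ell\bigg]=\prod_{j\ge1}\frac1{1+\zeta q^{g_j(m)}},\qquad\zeta\ge0 .\tag{7}
$$
*The steps $\eta^0_m=\nabla\ell_1(m)$ have the law of the output of the same circuit at $q=0$.*

*(b) If $\Gamma$ is the full rectangle, $a_i\equiv a$ and $b_j\equiv b$, then in this coupling*
$$
\mathbb E\,\#\{m:\eta_m\ne\eta_m^0\}\le C(1-q)^{-8}\ln\big(2+L(1-ab)\big).
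$$

Let $\gamma_q$ be an independent variable with distribution function $F(u)=\prod_{j\ge1}(1+q^{u+j-1})^{-1}$. After centering and scaling, it becomes a Gumbel variable as $q\to1$. Equation (7) says that
$$
\mathbb P(S_m+\gamma_q\le u\mid\ell)=\prod_{j\ge1}\frac1{1+q^{\,u-(\ell_j(m)-j+1)}} .
$$
Averaging over $\ell$ gives the identity of [7], the lattice form of (1). What is new is that it holds for all $m$ on one probability space, conditionally on the entire fermion trajectory.

This is what makes (b) possible. Since $\eta_m$ takes two values and $\eta^0_m$ is determined by $\ell$,
$$
\mathbb P(\eta_m\ne\eta^0_m\mid\ell)=\big|\,\mathbb E[\delta_m\mid\ell]-\mathbb E[\delta_{m-1}\mid\ell]\,\big| .\tag{8}
$$
By (7), the right side is exponentially small in the gap $\ell_1-\ell_2$. Defects are therefore confined to near contacts between the two top lines. An entropy argument shows that a uniform random path has only logarithmically many near contacts with any floor.

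*Fermions in oscillator levels.* We construct the coupling from a quantum system with $d$ fermionic levels at each site. Two quantum groups act on it and commute: one moves fermions between levels, the other between sites. This is quantum skew Howe duality [17]. The states invariant under the first action have an orthonormal basis $\psi_\ell$ indexed by families of $d$ paths. We sample $\ell$, measure the occupations of the lowest level in $\psi_\ell$, and call the outcome $\eta$.

The first symmetry forces the sites $1,\dots,m$ into a thermal state for equally spaced levels, with Boltzmann factor $q$. This gives (7). The second shows that exchanging $x_m$ and $x_{m+1}$ acts on the law of $\eta$ by the vertex (5). Letting $d\to\infty$ produces the step initial condition.

Several ingredients have precedents. Exchange relations of this form appear in the theory of Macdonald polynomials [18]. That quantum Clebsch–Gordan coefficients deform the Robinson–Schensted correspondence goes back to [19]. The conditional law in (7) is of the $q$-B-spline type studied in [20], and resampling the top line follows the approach of [21].

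In conclusion, for step data at a single time, the asymmetry can be removed by rescaling time and changing logarithmically many sites on average. We do not know whether the logarithm is needed, and the power of $1-q$ is not optimized. Other initial conditions and joint laws at several times are not treated here. Complete proofs follow the references.

---

# SUPPLEMENTARY MATERIAL

Sections 1–4 prove Theorem 2(a), Sections 5–6 prove Theorem 2(b), and Section 7 deduces Theorem 1. We write $s_\lambda$ for Schur functions, $h_k$ for complete symmetric functions, and $(q;q)_k=\prod_{i=1}^k(1-q^i)$.

## 1. Two commuting actions on Fock space

Fix $d\ge2$, and put $w=q^{1/4}$ and $v=w^2$. Consider fermionic modes $c_{\alpha m}$, with level $1\le\alpha\le d$ and site $1\le m\le L$. Set
$$
n_{\alpha m}=c^\dagger_{\alpha m}c_{\alpha m},\qquad H_{\alpha m}=n_{\alpha m}-n_{\alpha+1,m},\qquad G_{\alpha m}=n_{\alpha m}-n_{\alpha,m+1},
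$$
and define
$$
E_\alpha=\sum_m w^{\sum_{m'<m}H_{\alpha m'}-\sum_{m'>m}H_{\alpha m'}}\;c^\dagger_{\alpha m}c_{\alpha+1,m},\qquad N_\alpha=\sum_mn_{\alpha m},
$$
$$
X_m=\sum_\alpha w^{\sum_{\alpha'>\alpha}G_{\alpha'm}-\sum_{\alpha'<\alpha}G_{\alpha'm}}\;c^\dagger_{\alpha m}c_{\alpha,m+1},\qquad D_m=\sum_\alpha n_{\alpha m}.
$$
These operators are even in the fermions. We may therefore regard the Fock space as an ordinary tensor product, over sites for $E_\alpha$ and over levels for $X_m$.

The operators $E_\alpha,E^\dagger_\alpha,N_\alpha$ give the action of $U_v(\mathfrak{gl}_d)$ on $\Lambda^{\otimes L}$ with coproduct $E\mapsto E\otimes w^{-H}+w^H\otimes E$. Here $\Lambda$, the Fock space of one site, is the sum of the exterior powers of $\mathbb C^d$. Likewise $X_m$, $X_m^\dagger$ and $D_m-D_{m+1}$ give an action of $U_v(\mathfrak{sl}_2)$ on the tensor product over levels.

We use the following standard fact [22]. For $0<v<1$, a finite-dimensional weight module of $U_v(\mathfrak{gl}_d)$ is a direct sum of irreducible modules $V_\lambda$, and $V_\lambda$ has character $s_\lambda$. By the Pieri rule, $V_\lambda\otimes\Lambda$ is then the sum of the $V_\kappa$ with $\kappa-\lambda\in\{0,1\}^d$, each appearing once. Our generators are closed under adjoints, so non-isomorphic irreducible submodules are orthogonal.

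**Lemma 1.** *The operators $X_m,X_m^\dagger,D_m$ commute with $E_\alpha,E_\alpha^\dagger,N_\alpha$.*

*Proof.* This is the duality of [17], which we check in our conventions. The statements about $D_m$ and $N_\alpha$ are clear.

The terms of $E_\alpha$ at sites other than $m,m+1$ commute with $X_m$ and $X_m^\dagger$, because these preserve $H_{\alpha m}+H_{\alpha,m+1}$. Similarly, the terms of $X_m$ at levels other than $\alpha,\alpha+1$ commute with $E_\alpha$ and $E_\alpha^\dagger$. In the remaining terms, the other modes contribute only common factors. So it suffices to take $d=L=2$.

With one or three fermions, all powers of $w$ that occur equal $1$, and the undeformed operators commute. With zero or four fermions, the operators vanish.

For two fermions, write $A,A',B,B'$ for $c^\dagger_{11},c^\dagger_{12},c^\dagger_{21},c^\dagger_{22}$ and omit the vacuum. Then
$$
E(BB')=E^\dagger(AA')=w\,AB'-w^{-1}A'B,\qquad X(A'B')=X^\dagger(AB)=w^{-1}AB'+w\,A'B .
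$$
These two vectors are orthogonal. Hence the sector splits into a triplet for $E$, killed by $X$ and $X^\dagger$, and a triplet for $X$, killed by $E$ and $E^\dagger$. ∎

Let $\mathcal W$ be the space of vectors with $E_\alpha\psi=E^\dagger_\alpha\psi=0$ and $N_\alpha\psi=N\psi$ for all $\alpha$. A *$d$-family* is a sequence $\ell_1\ge\dots\ge\ell_d$ of paths from $0$ to $N$. It is not required to stay above $\beta$.

Given a $d$-family, put $V^0=\mathbb C$, and let $V^m$ be the summand of $V^{m-1}\otimes\Lambda$ with highest weight $(\ell_1(m),\dots,\ell_d(m))$. The space $V^L$ is one-dimensional, and we choose a unit vector $\psi_\ell$ in it. By the Pieri rule, the $\psi_\ell$ form an orthonormal basis of $\mathcal W$. The eigenvalue of $D_m$ on $\psi_\ell$ is $\sum_j\nabla\ell_j(m)$.

Let $\Pi_\eta$ be the projection on the states with $n_{1m}=\eta_m$ for all $m$. Then
$$
\mathcal K(\eta\mid\ell)=\|\Pi_\eta\psi_\ell\|^2
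$$
is a probability distribution in $\eta\in\{0,1\}^L$.

## 2. The thermal state of an initial segment

**Lemma 2.** *For every $d$-family, every $m$ and every integer $k\ge0$,*
$$
\sum_\eta\mathcal K(\eta\mid\ell)\,q^{-kS_m}=\frac{h_k\big(q^{-\ell_1(m)},q^{1-\ell_2(m)},\dots,q^{d-1-\ell_d(m)}\big)}{h_k(1,q,\dots,q^{d-1})} .\tag{9}
$$

*Proof.* Let $\rho$ be the reduced density matrix of $\psi=\psi_\ell$ on the first $m$ sites. A prime will refer to these sites, and a double prime to the others. The matrix $\rho$ is supported on $V^m$. It commutes with each $N'_\alpha$, because $\psi$ is an eigenvector of $N_\alpha'+N_\alpha''$.

Fix $\alpha$, and put $H'=N_\alpha'-N'_{\alpha+1}$ and $H''=N''_\alpha-N''_{\alpha+1}$. Then
$$
E_\alpha=E'w^{-H''}+w^{H'}E'',\qquad H''\psi=-H'\psi .
$$
Set $T=E'w^{H'}$ and $\tilde T=E''w^{-H''}$. Their adjoints are $T^\dagger=w^{-2}E'^\dagger w^{H'}$ and $\tilde T^\dagger=w^2E''^\dagger w^{-H''}$. The equations $E_\alpha\psi=E_\alpha^\dagger\psi=0$ become
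$$
T\psi=-\tilde T\psi,\qquad\tilde T^\dagger\psi=-q\,T^\dagger\psi .
$$
Any operator $O$ on the first $m$ sites commutes with $\tilde T$, so
$$
\langle\psi,OT\psi\rangle=-\langle\tilde T^\dagger\psi,O\psi\rangle=q\,\langle\psi,TO\psi\rangle .
$$
Thus $T\rho=q\rho T$, that is, $E'\rho=q\rho E'$.

Let $\mathcal H=\sum_\alpha(\alpha-1)N'_\alpha$ be the oscillator energy. Since $E'$ lowers it by one, $q^{\mathcal H}$ satisfies the same relation as $\rho$. The self-adjoint operator $q^{-\mathcal H}\rho$ therefore commutes with all generators on the first $m$ sites. By Schur's lemma, $\rho$ is proportional to $q^{\mathcal H}$ on $V^m$.

The variable $S_m$ is the measured value of $N_1'$. With $\lambda=(\ell_j(m))_{j\le d}$, the left side of (9) is thus
$$
\frac{s_\lambda(q^{-k},q,\dots,q^{d-1})}{s_\lambda(1,q,\dots,q^{d-1})} .
$$
Put $\mathcal A(\lambda,\kappa)=\det[q^{-(\lambda_i-i+1)(\kappa_j-j+1)}]_{i,j\le d}$. The bialternant formula gives
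$$
\frac{s_\lambda\big((q^{j-1-\kappa_j})_{j\le d}\big)}{s_\lambda\big((q^{j-1})_{j\le d}\big)}=\frac{\mathcal A(\lambda,\kappa)\,\mathcal A(0,0)}{\mathcal A(\lambda,0)\,\mathcal A(0,\kappa)},
$$
which is symmetric in $\lambda$ and $\kappa$. Taking $\kappa=(k,0,\dots,0)$ proves (9). ∎

## 3. The exchange relation

Let $P$ be the orthogonal projection on $\mathcal W$, and define
$$
f_\eta(x)=\sum_\ell\mathcal K(\eta\mid\ell)\prod_{j\le d}\prod_m x_m^{\nabla\ell_j(m)}=\operatorname{Tr}\Big(P\,\Pi_\eta\prod_mx_m^{D_m}\Big).
$$

**Lemma 3.** *Let $0<x_{m+1}<x_m$. The vertex (5) with $z=x_{m+1}/x_m$, acting at the sites $m,m+1$, maps the measure $f(x)$ to the measure $f(\dots,x_{m+1},x_m,\dots)$.*

*Proof.* By Lemma 1, $P$ commutes with all the $D_{m'}$ and with the copy of $U_v(\mathfrak{sl}_2)$ at the bond $(m,m+1)$. Write $y_1=x_m$ and $y_2=x_{m+1}$. Below, "symmetric" refers to these two variables.

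If $\eta_m=\eta_{m+1}$, then $\Pi_\eta$ also commutes with this $U_v(\mathfrak{sl}_2)$. So $f_\eta$ is a combination of characters and is symmetric, as required.

Now fix $\eta$ away from the bond, and consider the two values $f_{10}$ and $f_{01}$. The vertex preserves $f_{10}+f_{01}$. It multiplies $f_{10}-qf_{01}$ by
$$
1-(1+q)\frac{1-z}{1-qz}=\frac{y_2-qy_1}{y_1-qy_2}.
$$
We therefore have to show that
$$
f_{10}+f_{01}\quad\text{and}\quad(y_2-qy_1)(f_{10}-qf_{01})\quad\text{are symmetric.}\tag{10}
$$
This property is preserved by linear combinations with symmetric coefficients.

The two configurations of level $1$ span a doublet $\mathbb C^2$. Split the Fock space of the other levels into orthogonal irreducible $U_v(\mathfrak{sl}_2)$-modules $Y$, on each of which $D_m+D_{m+1}$ and the other $D_{m'}$ are constant. The traces $f_{10}$ and $f_{01}$ are sums over the blocks $\mathbb C^2\otimes Y$, with $P$ replaced by its compression to the block.

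Let $\dim Y=p$. The block is a sum of irreducible modules of dimensions $p+1$ and $p-1$, the second being absent when $p=1$. The compression commutes with $U_v(\mathfrak{sl}_2)$. It is therefore a linear combination of the identity and the projection on the larger component, and it suffices to check (10) for these two operators.

The identity contributes $(y_1,y_2)$ times a symmetric function, and this satisfies (10).

For the projection, realize the larger component as the top component of $(\mathbb C^2)^{\otimes p}$. Its vectors lie in the triplet of every pair of adjacent factors. That triplet was computed in Lemma 1: a word containing (right, left) has $w^2$ times the amplitude of the word with (left, right) in the same place. So in the weight vector with $k$ letters "left", a word has probability proportional to $q^{\#\text{inversions}}$. Its first letter is "left" with probability
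$$
\binom{p-1}{k-1}_q\Big/\binom pk_q=\frac{1-q^k}{1-q^p}.
$$
Up to a symmetric factor, the contribution is thus
$$
f_{10}=h_p(y_1,y_2)-h_p(qy_1,y_2),\qquad f_{01}=h_p(qy_1,y_2)-q^ph_p(y_1,y_2).
$$
The sum is symmetric, and
$$
(y_2-qy_1)(f_{10}-qf_{01})=(1+q^{p+1})(y_2-qy_1)\,h_p(y_1,y_2)-(1+q)\big(y_2^{p+1}-q^{p+1}y_1^{p+1}\big).
$$
Subtracting the same expression with $y_1$ and $y_2$ exchanged gives
$$
(1+q)(1+q^{p+1})\big[(y_2-y_1)h_p(y_1,y_2)-(y_2^{p+1}-y_1^{p+1})\big]=0 .\qquad∎
$$

## 4. Construction of the coupling

Sample a $d$-family with the weights (6), the product being over $j\le d$. Then sample $\eta$ from $\mathcal K(\cdot\mid\ell)$. The law of $\eta$ is $f(x)$ divided by its total mass. We now let $d\to\infty$.

*The paths.* By Lemma 3, the total weight $Z_d(a,b)$ of all $d$-families does not depend on $\Gamma$. When $\Gamma$ is the full rectangle, the branching rule and the Cauchy identity give
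$$
1\le Z_d(a,b)=\sum_{\lambda_1\le d}s_\lambda(a)s_\lambda(b)\le\prod_{i,j}(1-a_ib_j)^{-1}.
$$
Let $R$ be the total number of steps equal to $1$ that the paths make at positions of type $a$. For $\sigma>1$ close enough to $1$, the moment $\mathbb E\sigma^R=Z_d(\sigma a,b)/Z_d(a,b)$ is bounded in $d$. So $R$ is tight.

At most $R$ paths differ from $\beta$. When $R<d$, the family therefore consists of a finite family $\ell^+$ above $\beta$, some copies of $\beta$, and a finite family $\ell^-$ below $\beta$. For a given $R<d$ there are finitely many pairs $(\ell^+,\ell^-)$. Their weights factorize and do not depend on $d$. It follows that $(\ell^+,\ell^-)$ converges in law to an independent pair, in which $\ell^+$, completed by copies of $\beta$, has the law (6).

*The conditional moments.* Since $\eta$ lies in a finite set, $(\ell^+,\ell^-,\eta)$ converges in law along a subsequence. Fix $\ell^\pm$ in (9). The variables that come from $\ell^-$ are $O(q^d)$, and the denominator tends to $1/(q;q)_k$. Writing $\ell$ for $\ell^+$, we obtain in the limit
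$$
\mathbb E\big[q^{k\delta_m}\,\big|\,\ell\big]=(q;q)_k\;h_k\big(q^{g_1(m)},q^{g_2(m)},\dots\big).\tag{11}
$$
As $g_j\ge j-1$, the right side is at most $1$ for all $k$. This forces $\delta_m\ge0$. Multiply (11) by $(-\zeta)^k/(q;q)_k$ and sum over $k$. The $q$-binomial theorem gives (7) for $\zeta<1$, and analytic continuation gives it for all $\zeta\ge0$.

*The law of $\eta$.* If $\Gamma$ is empty, then $\beta$ is the highest path from $0$ to $N$, so $\ell_j=\beta$ for all $j$. By (11), $\delta_m=0$ for all $m$. Hence for empty $\Gamma$ the law of $\eta$ converges to the step, along every subsequence.

By Lemma 3, for each $d$ the law for a general $\Gamma$ is obtained from the law for empty $\Gamma$ by applying the circuit. The limiting $\eta$ therefore has the six-vertex law.

*The tail of $\delta_m$.* Take $\zeta=(1-q)q^{-k}$ in (7). On the event $\delta_m\ge k$, the product on the left is at least $e^{-1}$. The right side is at most $1/\zeta$, because $g_1=0$. Hence
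$$
\mathbb P(\delta_m\ge k\mid\ell)\le\frac{e\,q^k}{1-q}.\tag{12}
$$

The law of $\ell$ does not depend on $q$, and the circuit is continuous at $q=0$. Letting $q\to0$ in (12) with $k=1$ shows that $\nabla\ell_1$ has the law of the output at $q=0$. This proves Theorem 2(a). ∎

## 5. Near contacts of a random path with a floor

Call the steps $0$ and $1$ *flat* and *up*. A *valley* is a point preceded by a flat step and followed by an up step.

**Lemma 4.** *Let $f$ be any path on $\{0,\dots,n\}$. Let $\ell$ be uniform among the paths $\ell\ge f$ with prescribed endpoints, assuming that there is one. Let $\mathcal V_k$ be the number of valleys of $\ell$ at which the gap $\ell-f$ is at most $k$. Then*
$$
\mathbb E\,\mathcal V_k\le C(k+1)^6\ln(n+1),\qquad k\ge0 .
$$

*Proof.* By monotonicity we may assume $k\ge k_0$, where $k_0\ge16$ is a large absolute constant. Put $K=k^3$.

*Step 1: cutting the path.* Mark the up steps whose rank has a given residue modulo $3K$. A *piece* is the part of the path strictly between two consecutive marks. It contains $U=3K-1$ up steps and some number $\Phi$ of flat steps. A valley is *central* if it lies in a piece with $\Phi\ge K$ and has at least $K$ up steps of that piece on each side. We use the residues $0,K,2K$, together with the three analogous schemes in which up and flat steps exchange roles.

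Every valley other than the first $3K$ and the last $3K$ is central in one of these six schemes. Indeed, it lies in a piece of the first kind with at least $K$ up steps on each side, and in a piece of the second kind with at least $K$ flat steps on each side. If the $K$-th up step after the valley comes later than the $K$-th flat step, the first piece contains at least $K$ flat steps. Otherwise the second contains at least $K$ up steps.

The map $\ell(m)\mapsto\ell(n-m)+m$, applied also to $f$, exchanges the two kinds of steps and preserves valleys and gaps. So it suffices to count central valleys in one scheme of the first kind, with an arbitrary residue.

Condition on the positions of the marks. The *free law* of a piece is the uniform law on the arrangements of its steps. Let $\theta$ be the free probability that the piece goes below $f$. Under the true conditional law, the pieces are independent, and each has its free law conditioned on not going below $f$.

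*Step 2: an entropy bound.* Let $\mathcal Z$ be the number of admissible paths. Let $\mathcal Z'$ be the number of paths obtained from them by rearranging steps inside pieces. Then
$$
\mathbb E\prod_{\text{pieces}}(1-\theta)^{-1}=\mathcal Z'/\mathcal Z .
$$
A rearranged path $\ell'$ satisfies $\ell'\ge f-3K$. So $\min(\ell'+3K,\ell_{\max})$ is admissible, where $\ell_{\max}$ is the highest path with the given endpoints.

The region between $\ell'$ and $\ell_{\max}$ is a Young diagram. The map just defined removes its first $3K$ rows and first $3K$ columns, each of which has at most $n+1$ possible lengths. Thus $\mathcal Z'\le(n+1)^{6K}\mathcal Z$. Using $\theta\le-\ln(1-\theta)$ and Jensen's inequality, we get
$$
\mathbb E\sum_{\text{pieces}}\theta\le6K\ln(n+1).\tag{13}
$$

*Step 3: one piece.* Fix a piece with $\Phi\ge K$, so that $U+\Phi\le4\Phi$. Let $\mathcal Y\le3K$ be the number of its central valleys with gap at most $k$. We first work under the free law.

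Let $u(m)$ count the up steps among the first $m$ steps of the piece, and put $\Delta(m)=u(m)-mU/(U+\Phi)$. Hoeffding's inequality for sampling without replacement [23] states that
$$
\mathbb P(|\Delta(m)|\ge r)\le2e^{-2r^2/U}.
$$
By monotonicity of $u$, the maximum of $|\Delta|$ exceeds its maximum over the $U+1$ points $\lceil i(U+\Phi)/U\rceil$, $0\le i\le U$, by at most $2$. Hence
$$
\mathbb P\big(\max|\Delta|\ge k^2\big)\le6Ke^{-k/2}.\tag{14}
$$

Now consider a position $m$ and a value $u=u(m)$ for which the gap is at most $k$, both $u$ and $u'=U-u$ are at least $K$, and $|\Delta|<k^2$. Let $\phi$ and $\phi'$ be the numbers of flat steps before and after $m$. Then
$$
|u\phi'-u'\phi|=(U+\Phi)|\Delta|<4k^2\Phi .
$$
Since $\phi'U=u'\Phi+(u\phi'-u'\phi)$ and $\phi U=u\Phi-(u\phi'-u'\phi)$, we get $\phi,\phi'\ge\Phi/4$. It follows that $u'\phi/(u\phi')\le1+16/k$.

Let $p_m$ be the hypergeometric law of $u(m)$. For $0\le i\le k$,
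$$
\frac{p_m(u-i)}{p_m(u-i-1)}=\frac{(\phi+i+1)(u'+i+1)}{(u-i)(\phi'-i)}\le1+\frac Ck .
$$
Therefore $p_m(u)\le Cp_m(u-k-1)$. The value $u-k-1$ puts the path below $f$. So for each $m$, the sum of $p_m(u)$ over the values considered is at most $C\theta$.

A valley also requires the next step to be up. This has conditional probability $u'/(u'+\phi')\le8K/\Phi$. Summing over the at most $4\Phi$ positions and adding (14) gives
$$
\mathbb E_{\rm free}\,\mathcal Y\le CK\theta+CK^2e^{-k/2}.\tag{15}
$$
The same bound, with a larger $C$, holds under the true conditional law. If $\theta\le1/2$, the conditioning costs a factor of at most $2$. If $\theta>1/2$, then $\mathcal Y\le6K\theta$.

*Step 4: closing the estimate.* If no arrangement of the piece has a gap at most $k$, then $\mathcal Y=0$. Otherwise the gap at the right end of the piece, which is the same for all arrangements, is at most $k+U\le4K$.

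The gap does not decrease along up steps. So in the second case, the last flat step of the piece ends at a valley counted by $\mathcal V_{4K}$. The last term of (15) is therefore needed for at most $\mathcal V_{4K}$ pieces.

Sum over the pieces and over the six schemes, and use (13):
$$
\mathbb E\,\mathcal V_k\le Ck^6\ln(n+1)+Ck^6e^{-k/2}\;\mathbb E\,\mathcal V_{4k^3}.
$$
The number $\Theta=\sup_{k\ge k_0}k^{-6}\,\mathbb E\,\mathcal V_k$ is finite, since $\mathcal V_k\le n$. Choose $k_0$ so that $Ce^{-k/2}(4k^3)^6\le1/2$ for all $k\ge k_0$. Then $\Theta\le C\ln(n+1)+\Theta/2$, which proves the lemma. ∎

## 6. Counting the defects

Since $F$ is a distribution function, $\int_{\mathbb R}(F(u+\delta)-F(u))\,du=\delta$. Taking $\zeta=q^u$ in (7) gives
$$
\mathbb E[\delta_m\mid\ell]=\int_{\mathbb R}\bigg(\prod_{j\ge1}\frac1{1+q^{u+g_j(m)}}-F(u)\bigg)du .
$$
The factor with $j=1$ is $(1+q^u)^{-1}\le\frac12q^{-u/2}$, and the other factors are at most $1$. Changing one $g_j$, with $j\ge2$, between $g$ and $g+1$ therefore changes the integral by at most
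$$
\frac{1-q}2\int_{\mathbb R}\frac{q^{-u/2}\,q^{u+g}}{1+q^{u+g}}\,du=\frac{\pi(1-q)}{2|\ln q|}\,q^{g/2}\le2q^{g/2}.
$$
From $m-1$ to $m$, each $g_j$ changes by at most one. By (8),
$$
\mathbb P(\eta_m\ne\eta_m^0\mid\ell)\le2\sum_{j\ge2}\mathbf 1\{g_j(m)\ne g_j(m-1)\}\;q^{\min(g_j(m-1),\,g_j(m))/2}.\tag{16}
$$

Cut $\ell_1$ wherever an up step is followed by a flat step. Each part is a run of flat steps followed by a run of up steps. Every part except possibly the first and the last contains one valley.

Within a part, each $g_j$ is nonincreasing along the flat run and nondecreasing along the up run. So it passes between $g$ and $g+1$ at most twice. Moreover $g_j\ge r+j-1$, where $r$ is the minimum of $\ell_1-\ell_2$ on the part. This minimum is attained at the valley when there is one. Summing (16) over $m$ and $j$ gives
$$
\sum_m\mathbb P(\eta_m\ne\eta_m^0\mid\ell)\le\frac4{(1-\sqrt q)^2}\bigg(2+\sum_{\text{valleys }m\text{ of }\ell_1}q^{(\ell_1(m)-\ell_2(m))/2}\bigg).\tag{17}
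$$

Now assume the hypotheses of Theorem 2(b). Put $\tau=L(1-ab)$ and $W=\lceil(1+\tau)^2\rceil$.

*Valleys with $|m-N|>W$.* Run the circuit at $q=0$ in the layers $i+j=\text{const}$, of which there are fewer than $L$. In each layer the rightmost particle advances by at most one site, with conditional probability at most $1-ab$. Its displacement $\xi$ is thus dominated by a binomial variable of mean $\tau$, and
$$
\mathbb E(\xi-W)_+\le\mathbb E\xi^2/W\le1 .
$$
The number of valleys with $m>N+W$ is at most $(\xi-W)_+$. The same argument applies to the leftmost hole. So the expected number of valleys with $|m-N|>W$ is at most $2$.

*Valleys with $|m-N|\le W$.* Split $[N-W,N+W]\cap[0,L]$ at $M$. This gives at most two intervals of length at most $2W$, and on each of them the parameters $x_m$ are constant.

Condition on the lower paths and on $\ell_1$ outside the interior of one interval. By (6), $\ell_1$ is then uniform among the paths with the given endpoints that stay weakly above $\ell_2$. By Lemma 4, the interior valleys contribute to the sum in (17) an expected amount
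$$
(1-\sqrt q)\sum_{k\ge0}q^{k/2}\,\mathbb E\,\mathcal V_k\le C(1-q)^{-6}\ln(2W+1).
$$
The endpoints of the intervals add at most three valleys. Since $\ln(2W+1)\le C\ln(2+\tau)$, inserting these bounds in (17) proves Theorem 2(b). ∎

## 7. The limit to ASEP

Theorem 1 is trivial for $t=0$, so let $t>0$. Take the full square $M=N$ with $1-ab=(1-q)t/N$, and let $N\to\infty$. Relabel site $m$ as $m-N$, and extend configurations by particles on the left and holes on the right. They then lie in the countable set of configurations reachable from the step.

The convergence of the six-vertex model to ASEP is known [15,24], and for step data it is elementary. Assign the duration $t/(2N)$ to each layer $i+j=\text{const}$. Apart from boundedly many initial and final layers, any fixed bond is updated in every second layer. The probabilities in (5) are $t/N+O(N^{-2})$ and $qt/N+O(N^{-2})$. Each configuration has finitely many possible moves. Hence the successive jumps and waiting times converge to those of ASEP, which makes finitely many jumps before time $t$. So $\eta$ converges in law to ASEP at time $t$.

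At $q=0$, with the same $ab$, the jump probability is $(1-q)t/N$. So $\eta^0$ converges in law to TASEP at time $(1-q)t$.

The joint laws of $(\eta,\eta^0)$ are therefore tight on a countable set, and they converge in total variation along a subsequence. We have $L(1-ab)=2(1-q)t$, so Theorem 2(b) and Fatou's lemma give (2).

Finally, before the limit, $J_m-J^0_m=\delta_{m+N}\ge0$ and $\eta^0$ is a function of $\ell$. By (12), for every configuration $\omega$,
$$
\mathbb P(J_m-J^0_m\ge k,\ \eta^0=\omega)\le\frac{e\,q^k}{1-q}\;\mathbb P(\eta^0=\omega).
$$
Both this inequality and the ordering pass to the limit. This gives (3) and completes the proof of Theorem 1. ∎
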